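\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}_n}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PG}{\mathcal{P}_{n,\Gamma}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\uI}{\underline{I}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e}}^{(n)}}
\newcommand{\Pm}{\mathrm{P}_{\mathrm{e,m}}^{(n)}}
\newcommand{\PrP}{\mathrm{Pr}_P}
\newcommand{\eD}{\varepsilon_{\mathrm{DMC}}(n,R,\Gamma|W)}
\newcommand{\st}[2]{\stackrel{\mathrm{(#1)}}{#2}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Short Proof of Oohama's Finite Blocklength Bounds
for Discrete Memoryless Channels}
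\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oohama gave lower and upper bounds on the least error probability of a
block code for a memoryless channel with finite alphabets and a cost
constraint on each codeword. We prove these bounds by reading their
information quantities as likelihood ratios. The converse then takes
one summation, and a single greedy construction gives both
achievability bounds, with the remainder terms halved.
\end{abstract}

\section{Introduction}

This paper concerns the least error probability attainable over a
discrete memoryless channel (DMC) at a given rate and blocklength. The
subject goes back to Strassen \cite{Strassen} and was developed in
\cite{Hayashi}--\cite{Tan}. Oohama \cite[Theorems 3 and 4]{Oohama}
obtained one lower bound and two upper bounds in terms of the joint
type of the input and the output. His converse combines a meta converse
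lemma for several output distributions with estimates of type classes.
His upper bounds come from two separate random coding analyses.

Here we prove all three bounds, with the same or smaller constants,
from one elementary lemma. We need no meta converse lemma, no estimate
of the size of an output or conditional type class, and no random
codebook. The only facts quoted without proof are Stirling's
inequalities and the nonnegativity of divergence. The main observation
is that the statistic in Oohama's converse is exactly the normalized
logarithm of the channel likelihood divided by the probability of the
output under its own type. The latter probabilities sum to at most the
number of output types, and this sum is the whole converse. A sum of
the same kind lets one error analysis serve for both upper bounds.

The tools themselves are classical. Our converse is the computation of
Verd\'u and Han \cite{VH}, in the form of Hayashi and Nagaoka
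\cite{HN}, carried out with Shtarkov's maximized likelihood
\cite{Shtarkov} where \cite{Hayashi,TT} use mixtures. The greedy
construction is Feinstein's \cite{Feinstein}, in the sequential form of
\cite{PPV}; see \cite{Tan} for its use on a type class. We claim no
novelty for the first upper bound or its proof; for the average error
that bound is essentially \cite[Theorem 3]{YM}. Threshold decoding with
the empirical mutual information is analyzed in \cite{WIK} by a packing
lemma, and the likelihood ratio view of that quantity appears in
\cite{LF}. Our contribution is the short derivation of Oohama's
theorems from these ideas.

\section{Codes for the Discrete Memoryless Channels}

Let $W$ be a stochastic matrix from a finite set $\cX$ to a finite set
$\cY$. Fix a blocklength $n\ge1$ and a real number $R$. An input
$\vx\in\cX^n$ produces the output $\vy\in\cY^n$ with probability
\[
W^n(\vy|\vx):=\prod_{t=1}^n W(y_t|x_t).
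\]
A superscript $n$ on any other stochastic matrix or distribution also
denotes the product. For a distribution $P$ on $\cX$ put
$(PW)(y):=\sum_xP(x)W(y|x)$. Logarithms are to base $2$.

A code consists of a finite message set $\cK$, an encoder
$\varphi:\cK\to\cX^n$ and a decoder $\psi:\cY^n\to\cK$. Let $K_n$ be
uniform on $\cK$, let $X^n=\varphi(K_n)$, and let $Y^n$ be the
resulting output. The average and maximum error probabilities are
\begin{align*}
\Pe&:=\Pr\{\psi(Y^n)\ne K_n\},\\
\Pm&:=\max_{k\in\cK}\Pr\{\psi(Y^n)\ne k\mid K_n=k\}.
\end{align*}

Fix a cost function $c:\cX\to[0,\infty)$ and a level
$\Gamma\ge\min_xc(x)$. Call a code \emph{admissible} if $\varphi$ is
one-to-one, $|\cK|\ge2^{nR}$, and each codeword $\vx$ satisfies
$\sum_tc(x_t)\le n\Gamma$. As in \cite{Oohama}, $\eD$ is the least
value of $\Pe$ among admissible codes. When $R$ is so large that no
admissible code exists, we give it the value $1$.

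\section{Main Results}

The statements require two definitions.

\begin{df}
The type $P_{\vx}$ of a sequence $\vx$ is the empirical distribution of
its letters. The joint type of $(\vx,\vy)$ is the empirical
distribution of the pairs $(x_t,y_t)$. We write it as
$P_{\vx}(x)V_{\vy|\vx}(y|x)$, which determines $V_{\vy|\vx}(\cdot|x)$
for each letter $x$ occurring in $\vx$. Let
$T_P^n:=\{\vx:P_{\vx}=P\}$, and let $\PG$ be the set of types $P$ of
sequences in $\cX^n$ with $\sum_xP(x)c(x)\le\Gamma$. Thus $\vx$ meets
the cost constraint exactly when $P_{\vx}\in\PG$. The number of types
on an alphabet of $a$ letters is
\[
\nu_n(a):=\binom{n+a-1}{a-1}.
\]
We also use the constants
\[
\kappa_n(a):=\mathrm{e}^{\frac{a}{12}}(2\pi n)^{\frac{a-1}{2}},\qquad
\eta_n(a,b):=\kappa_n(a)\nu_n(ab).
\]
\end{df}

\begin{df}\label{df:stat}
Given $(\vx,\vy)$, let $P=P_{\vx}$ and $V=V_{\vy|\vx}$, so that
$PV=P_{\vy}$. Summing over the pairs $(x,y)$ that occur in
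$(\vx,\vy)$, put
\begin{align*}
\uI(\vx;\vy)&:=\sum_{x,y}P(x)V(y|x)\log\frac{W(y|x)}{P_{\vy}(y)},\\
J(\vx;\vy)&:=\sum_{x,y}P(x)V(y|x)\log\frac{W(y|x)}{(PW)(y)},\\
I(\vx;\vy)&:=\sum_{x,y}P(x)V(y|x)\log\frac{V(y|x)}{P_{\vy}(y)},
\end{align*}
with $\uI=J=-\infty$ if $W^n(\vy|\vx)=0$. In \cite{Oohama} these are
written $\uI(P,V|W)=I(P,V)-D(V\|W|P)$, $J(P,V|W)$ and $I(P,V)$.
\end{df}

Inside a probability, $\uI$, $J$ and $I$ are evaluated at $(X^n,Y^n)$.
Permuting coordinates preserves $W^n$ and joint types. Hence the law of
these quantities given $X^n=\vx$ is the same for all $\vx\in T_P^n$. We
denote it by $\PrP$; it is the law $\Pr\{\,\cdot\mid P_{X^n}=P\}$ of
\cite{Oohama}.

We begin with three propositions on individual codes.

\begin{pro}\label{pro:conv}
Let $\gamma>0$. Every code with $|\cK|\ge2^{nR}$ satisfies
\[
\Pe\ge\Pr\{R\ge\uI+\gamma\}-\nu_n(|\cY|)2^{-n\gamma}.
\]
\end{pro}

\begin{pro}\label{pro:J}
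Let $\gamma>0$ and $P\in\PG$. If
\[
\varepsilon:=\PrP\{R\ge J-\gamma\}+\kappa_n(|\cX|)2^{-n\gamma}<1,
\]
then some admissible code with all codewords in $T_P^n$ has
$\Pm\le\varepsilon$.
\end{pro}

\begin{pro}\label{pro:I}
Let $\gamma>0$ and $P\in\PG$. The conclusion of
Proposition~\ref{pro:J} also holds if
\[
\varepsilon:=\PrP\{R\ge I-\gamma\}+\eta_n(|\cX|,|\cY|)2^{-n\gamma}<1.
\]
\end{pro}

Optimizing over $P$ and $\gamma$ gives the two theorems.

\begin{Th}\label{Th:J}
For all $W$, $n$, $R$, $c$ and $\Gamma$ as in Section~II,
\begin{align*}
&\sup_{\gamma>0}\min_{P\in\PG}
 \bigl[\PrP\{R\ge\uI+\gamma\}-\nu_n(|\cY|)2^{-n\gamma}\bigr]\\
&\le\eD\\
&\le\inf_{\gamma>0}\min_{P\in\PG}
 \bigl[\PrP\{R\ge J-\gamma\}+\kappa_n(|\cX|)2^{-n\gamma}\bigr].
\end{align*}
\end{Th}

\begin{Th}\label{Th:I}
The upper bound in Theorem~\ref{Th:J} may be replaced by
\[
\inf_{\gamma>0}\min_{P\in\PG}
 \bigl[\PrP\{R\ge I-\gamma\}+\eta_n(|\cX|,|\cY|)2^{-n\gamma}\bigr].
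\]
\end{Th}

These contain Theorems 3 and 4 of \cite{Oohama}. The lower bound there
is the same, while the upper bounds have $2\kappa_n$ and $2\eta_n$ in
place of $\kappa_n$ and $\eta_n$ and require $\gamma>1/n$. We also
recover \cite[Corollary 2]{Oohama}.

\begin{co}\label{co:J}
Theorem~\ref{Th:J} remains true with $J$ in place of $\uI$.
\end{co}

\section{Proofs of the Results}

One lemma collects everything that we use about types.

\begin{lm}\label{lm:types}
Let $\vx\in T_P^n$ and $Q:=(PW)^n$.

a) For every $\vy\in\cY^n$, with $2^{-\infty}=0$,
\begin{align}
W^n(\vy|\vx)&=2^{n\uI(\vx;\vy)}P_{\vy}^n(\vy),\label{eq:uI}\\
W^n(\vy|\vx)&=2^{nJ(\vx;\vy)}Q(\vy),\label{eq:J}\\
V_{\vy|\vx}^n(\vy|\vx)&=2^{nI(\vx;\vy)}P_{\vy}^n(\vy),\label{eq:I}\\
Q(\vy)&\le P_{\vy}^n(\vy).\label{eq:ML}
\end{align}

b) With both sums taken over $\vy\in\cY^n$,
\[
\sum_{\vy}P_{\vy}^n(\vy)\le\nu_n(|\cY|),\quad
\sum_{\vy}V_{\vy|\vx}^n(\vy|\vx)\le\nu_n(|\cX||\cY|).
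\]

c) $P^n(T_P^n)\ge1/\kappa_n(|\cX|)$.
\end{lm}

\emph{Proof:} a) Each sum in Definition~\ref{df:stat} is the average of
a logarithm over the $n$ pairs $(x_t,y_t)$. Multiplying by $n$ and
exponentiating gives \eqref{eq:uI}--\eqref{eq:I}; if $W^n(\vy|\vx)=0$,
the first two read $0=0$. Likewise, if $Q(\vy)>0$, then
$P_{\vy}^n(\vy)/Q(\vy)=2^{nD(P_{\vy}\|PW)}\ge1$.

b) Group the terms of the first sum by the type of $\vy$, and those of
the second by the joint type of $(\vx,\vy)$. The terms in one group are
values of a single probability distribution on $\cY^n$ at distinct
points. So each group contributes at most $1$.

c) Put $g(m):=m!\,(\mathrm{e}/m)^m$ and $g(0):=1$. Stirling's
inequalities \cite{Robbins} state that
\[
\sqrt{2\pi m}\le g(m)\le\mathrm{e}^{\frac1{12m}}\sqrt{2\pi m}
\qquad(m\ge1).
\]
Thus $g(m)\le\mathrm{e}^{1/12}\sqrt{2\pi n}$ for $0\le m\le n$. With
$n_x:=nP(x)$ and $0^0=1$,
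\begin{align*}
P^n(T_P^n)&=n!\prod_{x\in\cX}\frac{(n_x/n)^{n_x}}{n_x!}
 =\frac{g(n)}{\prod_{x}g(n_x)}\\
&\ge\frac{\sqrt{2\pi n}}{(\mathrm{e}^{1/12}\sqrt{2\pi n})^{|\cX|}}
 =\frac1{\kappa_n(|\cX|)}.
\end{align*}
This proves the lemma. \done

We start with the converse.

\emph{Proof of Proposition~\ref{pro:conv}:} Let $\cE$ be the event
$\{R\ge\uI+\gamma\}$, and let $\hat{\vx}(\vy):=\varphi(\psi(\vy))$.
Then
\begin{align*}
\Pr\{\cE\}-\Pe
&\le\Pr\{\cE,\ \psi(Y^n)=K_n\}\\
&\st{a}{=}\frac1{|\cK|}
 \sum_{\vy:\,\uI(\hat{\vx}(\vy);\vy)\le R-\gamma}
 W^n(\vy|\hat{\vx}(\vy))\\
&\st{b}{\le}\frac{2^{n(R-\gamma)}}{|\cK|}\sum_{\vy}P_{\vy}^n(\vy)
 \st{c}{\le}\nu_n(|\cY|)2^{-n\gamma}.
\end{align*}
Step (a) holds because $\vy$ is decoded correctly exactly when the
message is $\psi(\vy)$. Step (b) uses \eqref{eq:uI}. Step (c) uses
$|\cK|\ge2^{nR}$ and Lemma~\ref{lm:types}~b). \done

The two achievability statements are proved together.

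\emph{Proof of Propositions~\ref{pro:J} and \ref{pro:I}:} Take
$(S,L)=(J,1)$ for Proposition~\ref{pro:J} and
$(S,L)=(I,\nu_n(|\cX||\cY|))$ for Proposition~\ref{pro:I}. In both
cases
\[
\varepsilon=\alpha+\kappa_n(|\cX|)L2^{-n\gamma},\qquad
\alpha:=\PrP\{R\ge S-\gamma\}.
\]
Let $Q=(PW)^n$. For $\vx\in T_P^n$ put
\[
\cD(\vx):=\{\vy:S(\vx;\vy)>R+\gamma\},
\]
so that $W^n(\cD(\vx)|\vx)=1-\alpha$. We have
$\sum_{\vy}Q(\vy)2^{nS(\vx;\vy)}\le L$, by \eqref{eq:J} when $S=J$, and
by \eqref{eq:ML}, \eqref{eq:I} and Lemma~\ref{lm:types}~b) when $S=I$.
Keeping only the terms with $\vy\in\cD(\vx)$ gives
\begin{equation}
Q(\cD(\vx))\le L2^{-n(R+\gamma)}.\label{eq:small}
\end{equation}

\noindent\underline{Encoding:} Let
$\cK=\{1,\dots,\lceil2^{nR}\rceil\}$. For each $k\in\cK$ in increasing
order, put $\cU_k:=\bigcup_{j<k}\cD(\varphi(j))$ and let $\varphi(k)$
minimize $W^n(\cU_k|\vx)$ over $\vx\in T_P^n$.

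\noindent\underline{Decoding:} Let $\psi(\vy)$ be the least $k$ with
$\vy\in\cD(\varphi(k))$, or $1$ if there is none.

\noindent\underline{Error Probability Analysis:} For each $k\in\cK$,
\begin{align*}
\frac{W^n(\cU_k|\varphi(k))}{\kappa_n(|\cX|)}
&\st{a}{\le}\sum_{\vx\in T_P^n}P^n(\vx)W^n(\cU_k|\vx)\\
&\st{b}{\le}Q(\cU_k)\st{c}{\le}L2^{-n\gamma}.
\end{align*}
Step (a) uses the choice of $\varphi(k)$ and Lemma~\ref{lm:types}~c).
Step (b) extends the sum to all of $\cX^n$. Step (c) is the union bound
with \eqref{eq:small} and $k-1<2^{nR}$.

Message $k$ can be decoded wrongly only if the output lies outside
$\cD(\varphi(k))$ or inside $\cU_k$. The union of these two events has
probability at most
\[
\alpha+W^n(\cU_k|\varphi(k))\le\varepsilon.
\]
Hence $\Pm\le\varepsilon$. If $\varphi(k)$ repeated an earlier
codeword, then $\cD(\varphi(k))\subseteq\cU_k$ and the union would have
probability $1$, contrary to $\varepsilon<1$. So $\varphi$ is
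one-to-one, and the code is admissible because $P\in\PG$. \done

\emph{Proof of Theorems~\ref{Th:J} and \ref{Th:I} and
Corollary~\ref{co:J}:} Fix $\gamma>0$. For an admissible code,
conditioning on the message shows that $\Pr\{R\ge\uI+\gamma\}$ is an
average of numbers $\PrP\{R\ge\uI+\gamma\}$ with $P\in\PG$. It is at
least their minimum, so Proposition~\ref{pro:conv} gives the lower
bound. If no admissible code exists, that bound is trivial.

For the upper bounds, fix also $P\in\PG$. If the expression in brackets
is at least $1$, there is nothing to prove. Otherwise apply
Proposition~\ref{pro:J} or \ref{pro:I} and $\Pe\le\Pm$.

Finally, \eqref{eq:uI}, \eqref{eq:J} and \eqref{eq:ML} give $\uI\le J$,
and the corollary follows. \done

\begin{rem}
Stopping at step (b) in the proof of Proposition~\ref{pro:conv} shows
that $\nu_n(|\cY|)$ may be replaced by Shtarkov's sum
$\sum_{\vy}P_{\vy}^n(\vy)$ in every lower bound above. For fixed $\cY$
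this sum has order $n^{(|\cY|-1)/2}$ \cite{XB}, whereas $\nu_n(|\cY|)$
has order $n^{|\cY|-1}$.
\end{rem}

\begin{rem}
Lemma~\ref{lm:types}~c) is the only place where Stirling's inequalities
enter, and Proposition~\ref{pro:J} implies it in turn. Indeed, let $W$
be noiseless and $c=0$, so that $J$ equals the entropy $H(P)$ under
$\PrP$. Write $\kappa=\kappa_n(|\cX|)$. If $2^{nR}<2^{nH(P)}/\kappa$,
choose $\gamma$ with $\frac1n\log\kappa<\gamma<H(P)-R$. Then
$\varepsilon<1$, and the proposition gives $|T_P^n|\ge2^{nR}$. Hence
$P^n(T_P^n)=|T_P^n|2^{-nH(P)}\ge1/\kappa$.
\end{rem}

\end{document}
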